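\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sparse Approximation in Semigroups with Side Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuhlmann, Oertel and Weismantel showed that a non-negative integer combination of positive numbers can be approximated by $k$ of these numbers with an error of order $2^{-k}$ times the smallest one. We ask whether this rate survives when linear side constraints $Tx=t$ must be preserved exactly. We prove that it does, if $T$ has a bounded number $g$ of distinct columns and the smallest number is exempt from the side constraints. In dimension $m$ we obtain the optimal rate $2^{-k/m}$, without increasing a given cost, if the $m$ columns of a basis are exempt from both the side constraints and the sign constraints. For exact solutions we show that the vertices of a Gomory group problem over a group $G$ with such side constraints have at most $\log_2|G|+g$ non-zero entries. This is tight, and it removes the $\log\log$ term of the known bounds for these systems. The usual exchange of one subsum for another provably cannot give this bound. Our proof uses the rank of a polynomial matrix over $\F_2$ instead.
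\end{abstract}

\noindent\textbf{Keywords:} Integer Programming, Sparse Integral Solutions, Semigroups, Group Relaxation, Rank Method

\section{Introduction}
When a solution of an integer program is replaced by a sparser one, some equations may be allowed to move a little while others may not. The total weight of a load may change slightly, for example, whereas the number of items taken from each supplier is fixed. Kuhlmann, Oertel and Weismantel \cite{KOW} studied the trade-off between sparsity and accuracy when all equations may move. We study what it costs to keep some of them exact. For side constraints with few distinct columns, the answer is a constant number of additional non-zero entries, independent of the accuracy.

Here is the setting. Let $B\in\R^{m\times m}$ be invertible and $A=(a_1,\ldots,a_n)\in\R^{m\times n}$. As in \cite{KOW}, the columns of $B$ are always available, and errors are measured in the norm $\|v\|_{P(B)}:=\|B^{-1}v\|_\infty$. Let $T\in\Z^{r\times n}$ be the matrix of side constraints and $c\in\R^n$ a cost vector. We define
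\[
\app_k(B,A,T,c):=\sup_{x\in\Z^n_{\ge0}}\ \inf\left\{\|A(y-x)+Bw\|_{P(B)}\ :\
\begin{aligned}&y\in\Z^n_{\ge0},\ w\in\Z^m,\ |\supp(y)|\le k,\\ &Ty=Tx,\ c^\top y\le c^\top x\end{aligned}\right\}.
\]
The coefficients $w$ do not enter the side constraints and may have either sign, as in Gomory's group relaxation. For $m=1$ the cost can be used to enforce $w\ge0$, which gives the semigroup problem of \cite{KOW} with side constraints.

The exact counterpart is the system
\begin{equation}\label{eq:group}
h(x):=x_1h_1+\cdots+x_nh_n=h_0,\qquad Tx=t,\qquad x\in\Z^n_{\ge0},
\end{equation}
where $h_0,\ldots,h_n$ belong to a finite abelian group $G$. By a \emph{vertex} of \eqref{eq:group} we mean a vertex of the convex hull of its solutions. If a linear function has a minimum on \eqref{eq:group}, then it attains it at a vertex.

Throughout, $g$ is the number of distinct columns of $T$. If the entries of $T$ are at most $L$ in absolute value, then $g\le(2L+1)^r$, whatever $n$ is. We write $[n]:=\{1,\ldots,n\}$, $x(I):=\sum_{i\in I}x_i$, and $\one$ for the all-ones vector.

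\subsection{Related literature}
For one row $0<a_1\le\cdots\le a_n$ and no side constraints, the worst-case error with $k<n$ columns lies between $2^{-k}a_1$ and $2^{1-k}a_1$ \cite[Theorem 3 and Proposition 1]{KOW}. For simplicial cones in dimension $m$, \cite[Theorem 6]{KOW} gives a bound proportional to $2^{-k/m}$ with a factor that depends on the size of the matrix. Without side constraints, a vertex of \eqref{eq:group} has at most $\log_2|G|$ non-zero entries by Gomory's inequality $\prod_i(x_i+1)\le|G|$ \cite{Gom}.

Support bounds for general integer programs go back to Eisenbrand and Shmonin \cite{ES}. They were sharpened by means of Siegel's lemma in \cite{ADOO,ADEOW}. See \cite{GMP} for systems that include a group constraint and \cite{AAJO} for recent refinements. These proofs find two different subsets of the support with the same sum and exchange one for the other. For a support of size $s$, the side constraints can spread the subsets over about $s^{r/2}$ typical values. For fixed $r$ and $L$, the resulting bound for \eqref{eq:group} is therefore
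\begin{equation}\label{eq:old}
\log_2|G|+\frac r2\log_2\log_2|G|+O(1).
\end{equation}
In the approximation problem the same count loses a factor $k^{r/(2m)}$, already for $0/1$ vectors $x$.

The tools that we use instead come from other areas. Bounding an independent set by the rank of a matrix is due to Haemers \cite{Hae}, and the version for acyclic sets is standard in index coding \cite{BBJK}. Our matrix is a concrete form of the Steinberg representation \cite{Ste}, and the product of corner minors in its analysis is familiar from Frobenius splitting \cite{BK}. Matrices of this kind are not new. They correspond to the Ulrich bundles on Veronese varieties of Eisenbud and Schreyer \cite{EiS} and to the Young flattenings that Oeding \cite{Oed} proposed for the border rank of monomials. In particular, our support bound for one cardinality constraint is a lattice analogue of the statement that $X_1\cdots X_n$ has border Waring rank $2^{n-1}$. For one cardinality constraint and a unique solution, the bound follows from the rank bound of Ranestad and Schreyer \cite{RS}. We prove everything that we need about the matrix from scratch.

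\subsection{Contributions}
Our main tool is Theorem~\ref{thm:cycle}, a replacement for the pigeonhole principle. It produces exchanges that lower each variable by at most one but may raise a variable by much more. This freedom is always present in a semigroup, and the exchange of subsets does not use it.

For exact solutions, Theorem~\ref{thm:vertex} shows that repeated columns of $T$ need to be counted only once. In particular, every vertex $x$ of \eqref{eq:group} satisfies
\[
|\supp(x)|\le\log_2|G|+g .
\]
Thus the middle term of \eqref{eq:old} can be deleted, for any number of side constraints. The bound is attained for every $g$ (Proposition~\ref{prop:vertex}).

For approximate solutions, Theorem~\ref{thm:app} states that
\[
\app_k(B,A,T,c)\le C(g,m)\cdot2^{-k/m}\qquad\text{for all }k\ge g .
\]
The constant does not depend on $n$, $A$, $B$ or $c$, and the rate is optimal (Proposition~\ref{prop:app}). Corollary~\ref{cor:row} is the resulting extension of the one-row theorem of \cite{KOW}. Finally, Proposition~\ref{prop:pigeon} shows that exchanges of subsets must lose a $\log\log$ term, even for a single cardinality constraint.

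We do not remove the $\log\log$ term for arbitrary systems $Ax=b$, $x\ge0$ with a fixed number of rows, and we do not determine the exact rate for pointed cones with $m\ge2$. Our method gains nothing when all columns of $T$ are different.

\section{Exact Solutions with Side Constraints}
Fix a partition of $[n]$ into \emph{classes}. A \emph{move} is a non-zero vector $z\in\Z^n$ such that
\[
z\ge-\one\qquad\text{and}\qquad z(I)\le1\ \text{ for every class }I .
\]
A \emph{cycle} in a set $P\subseteq\Z^n$ is a sequence $p^0,p^1,\ldots,p^\ell=p^0$ in $P$, with $\ell\ge2$, whose \emph{steps} $p^j-p^{j-1}$ are all moves.

\begin{theorem}\label{thm:cycle}
Let $[n]$ be partitioned into classes, and let $\delta>2^{-n}$. If $N$ is sufficiently large, then every set $P\subseteq[N]^n$ with $|P|\ge\delta N^n$ contains a cycle.
\end{theorem}

If all classes are singletons, the moves are the non-zero vectors in $\{0,\pm1\}^n$, and the theorem is the pigeonhole principle. Its content is that the threshold stays at $2^{-n}$ when the classes are large. The points of $2\Z^n$ show that the threshold cannot be lowered. We prove the theorem in Section~\ref{s:cycle}.

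For a non-negative integer matrix $T'$, let $\sigma(T')$ be the sum of its \emph{distinct} columns. For $T\in\Z^{r\times n}$ put
\[
\kappa(T):=\min\Bigl\{\prod_l\bigl(1+\sigma_l(T')\bigr)\ :\ T'\text{ a non-negative integer matrix with }\ker T'\subseteq\ker T\Bigr\}.
\]
One choice for $T'$ has as rows the indicator vectors of the $g$ sets of equal columns of $T$. Another is obtained by adding $L$ to every entry of $T$ and appending a row of ones. Hence
\begin{equation}\label{eq:kappa}
\kappa(T)\le\min\bigl\{2^g,\ (1+g)(1+2Lg)^r\bigr\}.
\end{equation}

\begin{theorem}\label{thm:vertex}
Every vertex $x$ of \eqref{eq:group} satisfies
\[
|\supp(x)|\le\log_2|G|+\log_2\kappa(T)\le\log_2|G|+g .
\]
\end{theorem}

\begin{proof}
Let $T'$ attain the minimum in the definition of $\kappa(T)$, and write $\sigma:=\sigma(T')$ and $S:=\supp(x)$. Suppose that $2^{|S|}>|G|\kappa(T)$. Partition $S$ into classes according to the columns of $T'$. For large $N$, consider the map
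\[
[N]^S\to G\times\prod_l\Z/(1+\sigma_l)\Z,\qquad p\mapsto(h(p),T'p).
\]
One of its fibres has density at least $1/(|G|\kappa(T))>2^{-|S|}$. By Theorem~\ref{thm:cycle} this fibre contains a cycle, say with steps $z^1,\ldots,z^\ell$.

Each step satisfies $h(z^j)=0$. Since $z^j$ is a move and $T'\ge0$, we have $T'z^j\le\sigma$. The $l$-th entry of $T'z^j$ is divisible by $1+\sigma_l$, so in fact $T'z^j\le0$. The steps sum to zero. Hence $T'z^j=0$, and so $Tz^j=0$, for every $j$. Moreover $x+z^j\ge0$, because $z^j\ge-\one$ is supported on $S$. Thus $x$ is the average of the solutions $x+z^j\ne x$, and it is not a vertex.
\end{proof}

The theorem can be restated for integer programs in inequality form.

\begin{corollary}\label{cor:ineq}
Let $D\in\Z^{n\times d}$ have rank $d<n$, let $b\in\Z^n$, and let $T$ be an integer matrix with $\ker T=D\R^d$. Let $\gcd(D)$ be the greatest common divisor of the $d\times d$ minors of $D$. At every vertex of the integer hull of $\{v:Dv\le b\}$, all but at most $\log_2\gcd(D)+\log_2\kappa(T)$ of the inequalities are tight. If all $d\times d$ minors of $D$ belong to $\{0,\pm\Delta\}$ and $r=n-d$, then all but at most $\log_2\Delta+O(r\log(r+1))$ inequalities are tight.
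\end{corollary}

\begin{proof}
The injective affine map $v\mapsto b-Dv$ sends the feasible integer points onto the set of $x\in\Z^n_{\ge0}$ with $x-b\in D\Z^d$. By the Smith normal form, $\Z^n/D\Z^d\cong\Z^{n-d}\times G$ with $|G|=\gcd(D)$. So this set has the form \eqref{eq:group}, and Theorem~\ref{thm:vertex} applies.

For the last claim, order the rows so that the first $d$ form an invertible matrix $D_0$. The others form a matrix $QD_0$, where $Q$ is totally unimodular. We may take $T=(-Q,I_r)$. This matrix has at most $r^2+r+1$ distinct columns by Heller's theorem \cite{Hel}, and \eqref{eq:kappa} gives the bound.
\end{proof}

Theorem~\ref{thm:vertex} cannot be improved, even if one only asks for the sparsest solution.

\begin{proposition}\label{prop:vertex}
For all $g\ge1$ and $d\ge2$ there is a system \eqref{eq:group} with $|G|=2^d-1$ and $g$ cardinality constraints on disjoint sets of variables that has exactly one solution. This solution has $\lfloor\log_2|G|\rfloor+g$ non-zero entries.
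\end{proposition}

One might hope to prove Theorem~\ref{thm:vertex} by a more careful count of subsets. For $T=\one^\top$ one would need two subsets of the same size and the same sum whenever $|G|<2^{n-1}$. This is false by an unbounded factor.

\begin{proposition}\label{prop:pigeon}
For infinitely many $n$ there are an abelian group $G$ with $|G|\le2^n(2/n)^{1/3}$ and elements $h_1,\ldots,h_n\in G$ such that no non-zero $z\in\{0,\pm1\}^n$ satisfies $\one^\top z=0$ and $h(z)=0$.
\end{proposition}

So exchanges of subsets cannot give a bound below $\log_2|G|+\frac13\log_2\log_2|G|-O(1)$. Both propositions are proved in Section~\ref{s:lower}.

\section{Approximation with Side Constraints}
We now allow an error in the equations given by $A$ and $B$, which may have real entries.

\begin{theorem}\label{thm:app}
For all $g,m\ge1$ there is a constant $C(g,m)$ with the following property. Let $B\in\R^{m\times m}$ be invertible, $A\in\R^{m\times n}$ and $c\in\R^n$, and let $T\in\Z^{r\times n}$ have at most $g$ distinct columns. Then
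\[
\app_k(B,A,T,c)\le C(g,m)\cdot2^{-k/m}\qquad\text{for all }k\ge g .
\]
\end{theorem}

The assumption $k\ge g$ is needed, because $g$ disjoint cardinality constraints can force $g$ non-zero entries. For one row, the theorem is a statement about semigroups.

\begin{corollary}\label{cor:row}
Let $a_0>0$ and $a\in\R^n_{\ge0}$, let $T$ have at most $g$ distinct columns, and let $k\ge g$. For every $(x_0,x)\in\Z^{1+n}_{\ge0}$ there is $(y_0,y)\in\Z^{1+n}_{\ge0}$ with $Ty=Tx$, $|\supp(y)|\le k$ and
\[
\bigl|(a_0y_0+a^\top y)-(a_0x_0+a^\top x)\bigr|\le C(g,1)\cdot2^{-k}a_0 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:app} with $B=(a_0)$, $A=a^\top$ and $c=a$. Its proof gives a vector $y$ that meets the bound. The best $w$ is an integer nearest to $a^\top(x-y)/a_0$. This number is non-negative, so $w\ge0$. Put $y_0:=x_0+w$.
\end{proof}

The rates in Theorem~\ref{thm:app} and Corollary~\ref{cor:row} are best possible.

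\begin{proposition}\label{prop:app}
For all $m,k\ge1$ there is a non-negative matrix $A$ with $\app_k(I_m,A,\one^\top,0)\ge\frac12\cdot2^{-k/m}$.
\end{proposition}

We prove Theorem~\ref{thm:app} in Section~\ref{s:app} and Proposition~\ref{prop:app} in Section~\ref{s:lower}.

\section{Proof of Theorem~\ref{thm:cycle}}\label{s:cycle}
The proof has two parts. We first construct, for one class, a polynomial matrix of small rank and small degree in which one particular coefficient is invertible. We then use it to attach to $P$ a matrix of small rank, which would be invertible if $P$ had no cycle. All computations in this section take place in characteristic two.

\begin{lemma}\label{lem:matrix}
Let $d\ge2$ and $\rho:=2^{\binom{d-1}2}$. There are matrices $U$ of size $2^{d-1}\rho\times\rho$ and $V$ of size $\rho\times2^{d-1}\rho$ over $\F_2[X_1,\ldots,X_{d-1}]$ such that
\begin{itemize}
\item[(a)] every entry of $UV$ has total degree at most $d$, and
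\item[(b)] the coefficient of $X_1\cdots X_{d-1}$ in $UV$ is an invertible matrix.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f=(f_1,\ldots,f_{d-1})$ and $f'=(f'_1,\ldots,f'_{d-1})$ be tuples of vectors with $d$ indeterminate entries each, and let $X=(X_1,\ldots,X_d)^\top$. Define
\begin{align*}
K_d(f,f')&:=\prod_{p=1}^{d-1}\det(f_1,\ldots,f_p,f'_1,\ldots,f'_{d-p}),\\
\ell_p(X)&:=\det(f_1,\ldots,f_{p-1},X,f'_1,\ldots,f'_{d-p})\qquad(p\in[d]),
\end{align*}
and put $\phi:=\ell_1\cdots\ell_d$ and $K_1:=1$.

\emph{Step 1: the coefficient of $X_1\cdots X_d$ in $\phi$ is $K_d$.}
This coefficient is the permanent of the matrix $\Lambda$ whose rows are the linear forms $\ell_p$. In characteristic two it equals $\det\Lambda$. Let $E:=(f_1,\ldots,f_{d-1},f'_1)$. Since $\ell_p(f_j)=0$ for $j<p$, the matrix $\Lambda E$ is triangular. Its first $d-1$ diagonal entries are the factors of $K_d$, and the last one is $\ell_d(f'_1)=\det E$. So $\det\Lambda\cdot\det E=K_d\cdot\det E$, and we cancel the non-zero polynomial $\det E$.

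From now on we set $X_d:=1$. Since $\phi$ was homogeneous of degree $d$ in $X$, it now has degree at most $d$, and $K_d$ is the coefficient of $X_1\cdots X_{d-1}$.

\emph{Step 2: $\phi$ is a sum of $2^{\binom{d-1}2}$ products $\alpha(f,X)\beta(f',X)$, and $K_d$ is a sum of $2^{\binom d2}$ products $\alpha(f)\beta(f')$, where all factors are polynomials.}
We use induction on $d$, starting from $K_1=1$. For a vector $v$ let $\pi v:=(v_i+v_dX_i)_{i<d}$. Column operations give
\[
\det(X,v^1,\ldots,v^{d-1})=\det(\pi v^1,\ldots,\pi v^{d-1}).
\]
Therefore
\[
\phi=\ell_d\cdot K_{d-1}\bigl((\pi f_1,\ldots,\pi f_{d-2}),(\pi f'_1,\ldots,\pi f'_{d-2})\bigr)\cdot\ell_1 .
\]
Here $\ell_d$ does not involve $f'$, and $\ell_1$ does not involve $f$. So the claim for $K_{d-1}$ gives the claim for $\phi$. The coefficient of $X_1\cdots X_{d-1}$ in a product $\alpha(f,X)\beta(f',X)$ is a sum of $2^{d-1}$ products, one for each way of splitting this monomial. Since $\binom{d-1}2+d-1=\binom d2$, Step~1 gives the claim for $K_d$.

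\emph{Step 3: the matrices.}
Let $\mathcal N$ be the group of lower triangular $d\times d$ matrices over $\F_2$ with ones on the diagonal. It has $2^{\binom d2}=2^{d-1}\rho$ elements. For $u,v\in\mathcal N$ substitute $f_j:=ue_j$ and $f'_j:=ve_j$ in $\phi$. This gives a square matrix indexed by $\mathcal N$. It has the form $UV$ by Step~2, and it satisfies (a).

Since $\det v=1$, the coefficient matrix in (b) has the entries $\gamma(v^{-1}u)$, where
\[
\gamma(u):=\prod_{p=1}^{d-1}\Delta_p(u)
\]
and $\Delta_p(u)$ is the minor of $u$ in the last $p$ rows and the first $p$ columns. We claim that $\sum_{u\in\mathcal N}\gamma(u)=1$.

The polynomial $\gamma$ has degree at most $\binom d2$ in the $\binom d2$ variables $u_{ij}$ with $i>j$. A monomial that misses a variable sums to zero over $\mathcal N$. So the sum equals the coefficient in $\gamma$ of the product of all variables. To obtain this product, each $\Delta_p$ must contribute a term with $p$ variables, and each variable must be used once. Call $i-j$ the offset of $u_{ij}$. In every term of $\Delta_p$ the offsets have average $d-p$. Hence $\Delta_{d-1}$ must contribute all $d-1$ variables of offset one. Then $\Delta_{d-2}$ must contribute all $d-2$ variables of offset two, and so on. These are the diagonal terms of the minors. There is thus exactly one possibility, which proves the claim.

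The kernel of the matrix $(\gamma(v^{-1}u))_{u,v}$ is invariant under left translation by $\mathcal N$. Suppose that it is non-zero. Then it has an even number of elements. As $\mathcal N$ is a $2$-group, it also has an even number of fixed elements. So it contains a non-zero fixed vector, which must be $\one$. But all row sums of the matrix are $1$ by the claim. This contradiction proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
For each class $I$ apply Lemma~\ref{lem:matrix} with $d=|I|+1$ and the variables $X_i$, $i\in I$. Take Kronecker products over all classes. For some $\rho\ge1$ we obtain polynomial matrices $U$ of size $2^n\rho\times\rho$ and $V$ of size $\rho\times2^n\rho$. Put $\Phi:=UV$. For $u\in\Z^n$ let $U_u$, $V_u$, $\Phi_u$ be the coefficients of $X^u$, which are zero unless $u\ge0$. By (b), $\Phi_\one$ is invertible. By (a), $\Phi_{\one+z}=0$ unless $z$ is zero or a move.

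Consider the block matrix $\Psi:=(\Phi_{\one+q-p})_{p,q\in P}$. Let $N_0$ bound the degrees of the entries of $U$. It depends only on the partition. Since
\[
\Phi_{\one+q-p}=\sum_{w\in[N+N_0]^n}U_{w-p}V_{\one+q-w},
\]
the rank of $\Psi$ is at most $\rho(N+N_0)^n$.

Suppose that $P$ has no cycle. Then $P$ can be ordered so that $p$ precedes $q$ whenever $q-p$ is a move. In this order $\Psi$ is block triangular with diagonal blocks $\Phi_\one$, so it has rank $2^n\rho|P|$. Hence $|P|\le2^{-n}(N+N_0)^n$, which is less than $\delta N^n$ for large $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:app}}\label{s:app}
As in \cite{KOW}, we remove one column at a time and treat the $x_i$ copies of column $i$ as a single item. The side constraints create a new difficulty. Two items are interchangeable only if they also have the same multiplicity, so the number of classes is no longer bounded. We show that many different multiplicities either provide enough extra room for an exchange, or can be reduced at a very small error.

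Let $h_i$ be the image of $B^{-1}a_i$ in $\R^m/\Z^m$, put $h(x):=\sum_ix_ih_i$, and let $|\cdot|$ be the distance to zero on this torus in the maximum norm. Then
\[
|h(y-x)|=\min_{w\in\Z^m}\|A(y-x)+Bw\|_{P(B)}.
\]
Partition the indices into at most $g$ \emph{types} according to the columns of $T$. Call $y\in\Z^n_{\ge0}$ a \emph{successor} of $x$ if
\[
\supp(y)\subseteq\supp(x),\qquad c^\top y\le c^\top x,\qquad y(I)=x(I)\ \text{ for every type }I .
\]
Its \emph{error} is $|h(y-x)|$. A successor satisfies $Ty=Tx$. A successor of a successor is a successor, and its error is at most the sum of the two errors.

In the next two lemmas we discard the indices outside $\supp(x)$, as well as empty types, and write $s:=|\supp(x)|$. In each type $I$ choose a \emph{pivot} $j_I$ at which $x$ is largest. Let $M_I$ be the power of two with $M_I\le x_{j_I}<2M_I$, and let $\sigma_I$ be the sum of the distinct values that $x$ takes on $I$.

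\begin{lemma}\label{lem:alternative}
Let $J$ be a set of indices that contains no pivot. Let $W$ be a finite set of integer vectors supported on $J$ such that $w(I)=0$ and $|w_i-w'_i|\le x_i/3$ for all $w,w'\in W$, all types $I$ and all $i\in J$. Let $0<\epsilon\le1$ satisfy
\begin{equation}\label{eq:room}
\delta:=|W|\,\epsilon^m\prod_I\frac{M_I}{3(\sigma_I+M_I)}>2^{\,1+g+|J|-s}.
\end{equation}
Then one of the following holds.
\begin{itemize}
\item[(i)] There are distinct $w,w'\in W$ with $|h(w-w')|\le\epsilon$.
\item[(ii)] The vector $x$ has a successor with smaller support and error at most $3\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (i) fails. Let $S$ consist of the indices outside $J$ that are not pivots. Then $\delta>2\cdot2^{-|S|}$. For $p\in\Z^S$ put
\[
\lambda_I(p):=\sum_{i\in I\cap S}x_ip_i,\qquad\hat p:=\sum_{i\in S}x_ip_ie_i-\sum_I\lambda_I(p)e_{j_I}.
\]
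Note that $\hat p(I)=0$ for every type $I$.

Choose $\theta\in\R^m/\Z^m$ and $\theta_I\in[0,\sigma_I+M_I)$ independently and uniformly at random. For large $N$, let $P$ be the set of $p\in[N]^S$ for which there are $w(p)\in W$ and integers $\nu_I(p)$ with
\[
h(\hat p+w(p))\in\theta+[0,\epsilon)^m,\qquad\lambda_I(p)\in\theta_I+\nu_I(p)(\sigma_I+M_I)+[0,M_I/3)\quad\text{for all }I .
\]
As (i) fails, there is at most one choice for $w(p)$. So each $p$ belongs to $P$ with probability $\delta$. In particular $\delta\le1$, so $S\ne\emptyset$. We fix an outcome with $|P|\ge\delta N^{|S|}$.

Call a pair $p,q\in P$ \emph{level} if $\nu_I(p)=\nu_I(q)$ for all $I$. Its \emph{difference} $(z,w):=(q-p,\ w(q)-w(p))$ satisfies
\[
|\lambda_I(z)|\le M_I/3,\qquad|w_i|\le x_i/3,\qquad|h(\hat z+w)|\le\epsilon .
\]
It suffices to find a sum $(z,w)$ of at most three differences of level pairs such that
\begin{equation}\label{eq:goal}
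\min_{i\in S}z_i=-1\qquad\text{and}\qquad c^\top(\hat z+w)\le0 .
\end{equation}
Indeed, let $y:=x+\hat z+w$. On $S$ we have $y_i=x_i(1+z_i)\ge0$, with equality for some $i$. On $J$ we have $y_i=x_i+w_i\ge0$, and $y_{j_I}\ge x_{j_I}-M_I\ge0$. So $y$ is a successor as in (ii).

Partition $S$ into classes, where two indices lie in the same class if they have the same type and the same value of $x$. Let $Z$ be the set of non-negative moves of the form $q-p$ for a level pair $p,q$. A non-negative move is a non-zero $0/1$ vector.

Suppose first that $Z$ contains two different vectors $z$ and $z'$. If they are incomparable, consider $z-z'$. Otherwise we may assume that $z\le z'$, and we consider $2z-z'$. In both cases we obtain a vector in $\{0,\pm1\}^S$ with entries of both signs. The corresponding combination of differences, or its negative, satisfies \eqref{eq:goal}.

Now suppose that $|Z|\le1$. Choose $i\in S$ such that $z_i=1$ for all $z\in Z$. Split $P$ according to the parity of $p_i$ and keep the larger part. It has density at least $\delta/2>2^{-|S|}$, so it contains a cycle by Theorem~\ref{thm:cycle}. Every move $z$ has $\lambda_I(z)\le\sigma_I$, whereas $\nu_I(q)>\nu_I(p)$ implies $\lambda_I(q-p)>\sigma_I$. Thus $\nu_I$ never increases along the cycle, so it is constant, and consecutive points form level pairs. By parity, no step belongs to $Z$. Hence every step has an entry $-1$. The differences along the cycle sum to zero, so one of them has non-positive cost and satisfies \eqref{eq:goal}.
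\end{proof}

We fix the constants
\[
M_0:=2^{16},\qquad H_0:=8(g+2m),\qquad K:=\max\{2M_0,\ 4H_0+2\},\qquad C_1:=4(6K)^g .
\]

\begin{lemma}\label{lem:step}
If $s>g$, then $x$ has a successor with smaller support and error at most $51gm\,\epsilon_0$, where $\epsilon_0:=(C_12^{-s})^{1/m}$.
\end{lemma}

\begin{proof}
If $\epsilon_0>1$, take two indices of the same type and transfer the whole multiplicity of the more expensive one to the other. The error is at most $1/2$. So assume that $\epsilon_0\le1$.

Let $n_I$ be the number of $i\in I$ with $x_i>\sqrt{M_I}$. Call $I$ \emph{crowded} if $M_I\ge M_0$ and $n_I>2H_0$. All values on $I$ are less than $2M_I$, and the positive integers up to $\sqrt{M_I}$ have sum at most $M_I$. Hence
\begin{equation}\label{eq:ratio}
\frac{\sigma_I+M_I}{M_I}\le\min\{2M_I,\ 2+2n_I\}.
\end{equation}
This is at most $K$ if $I$ is not crowded. We repeat the following round until it produces a smaller support.

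If no type is crowded, put $M:=1$, $H:=0$, $J:=\emptyset$ and $W:=\{0\}$. Otherwise let $I^*$ be a crowded type for which $M:=M_{I^*}$ is largest, and put $H:=\lfloor(n_{I^*}-1)/2\rfloor\ge H_0$. Choose a set $J=\{i_1,i'_1,\ldots,i_H,i'_H\}$ of $2H$ indices in $I^*$, different from the pivot, at which $x$ exceeds $\sqrt M$. Let
\[
W:=\Bigl\{\sum_{l=1}^Ht_l(e_{i_l}-e_{i'_l})\ :\ t_l\in\Z,\ 0\le t_l\le\sqrt M/3\Bigr\}.
\]
Since $M\ge M_0$, we have $\sqrt M/3\ge4M^{1/4}$. So in both cases $|W|\ge4^HM^{H/4}$. By the choice of $M$, the ratio in \eqref{eq:ratio} is at most $KM$ for every type. Put
\[
\epsilon:=\epsilon_0M^{(g-H/4)/m}\le\epsilon_0 .
\]
The left side of \eqref{eq:room} is at least
\[
4^HM^{H/4}\cdot C_12^{-s}M^{g-H/4}\cdot(3KM)^{-g}=2^{\,2+g+2H-s}.
\]
So Lemma~\ref{lem:alternative} applies. In case (ii) we stop, with an error of at most $3\epsilon_0$ in this last round.

In case (i) there is a crowded type, since $|W|>1$. Choose the sign of $v:=\pm(w-w')$ so that $c^\top v\le0$. Add $v$ to $x$ repeatedly until some entry in $J$ is at most $\sqrt M$. The vector $v$ has a negative entry, so this takes at most $2M$ additions. All entries stay positive, because $\|v\|_\infty\le\sqrt M/3$. We obtain a successor with the same support. Since $g-H/4\le-2m-H/8$, its error is at most
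\[
2M\epsilon\le2\epsilon_0M^{-1}2^{-H/(8m)}.
\]
We start the next round from this successor, with newly chosen pivots.

A round of this kind changes only the type $I^*$ and leaves the entry at its pivot unchanged. So either $M_{I^*}$ increases, or it stays the same and $n_{I^*}$ decreases. Consequently each triple $(I^*,M_{I^*},n_{I^*})$ occurs in at most one round. The process ends, because $M_I\le x(I)$ and $x(I)$ never changes. The number $M$ runs through powers of two, and each $H$ comes from two values of $n_{I^*}$. The total error of these rounds is therefore at most
\[
g\cdot2\epsilon_0\cdot\sum_{j\ge1}2^{-j}\cdot2\sum_{H\ge1}2^{-H/(8m)}\le48gm\,\epsilon_0 .
\]
Adding the error of the last round proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Apply Lemma~\ref{lem:step} as long as the support has more than $k\ge g$ elements. Each support size occurs at most once. We arrive at a successor with at most $k$ non-zero entries whose error is at most
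\[
51gm\,C_1^{1/m}\sum_{s>k}2^{-s/m}\le102gm^2C_1^{1/m}\cdot2^{-k/m}.\qedhere
\]
\end{proof}

\section{Instances with Large Support or Large Error}\label{s:lower}
The first two constructions use carries in binary expansions, as does \cite[Proposition 1]{KOW}.

\begin{proof}[Proof of Proposition~\ref{prop:vertex}]
Let $G:=\Z/(2^d-1)\Z$ and consider
\[
\sum_{i=1}^d2^{i-1}x_i=0\ \text{ in }G,\qquad\sum_{i=1}^dx_i=d,\qquad x_{d+1}=\cdots=x_{d+g-1}=1 .
\]
The vector $\one$ is a solution, and it has $d+g-1=\lfloor\log_2|G|\rfloor+g$ entries. Any other solution has $x_i\ge2$ for some $i\le d$. Replace two copies of $2^{i-1}$ by one copy of $2^i$, where $2^d=1$ in $G$, and repeat as long as possible. Each replacement lowers the number of summands. We end with a non-empty proper subset of $\{1,2,\ldots,2^{d-1}\}$ whose sum is divisible by $2^d-1$. This is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:app}]
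Put $d:=\lfloor k/m\rfloor+1$. Let $A$ have the $n=md>k$ columns $2^{-i}e_l$ with $i\in[d]$ and $l\in[m]$, and let $x:=\one$. Suppose that $y\in\Z^n_{\ge0}$ satisfies $\one^\top y=n$ and $A(y-x)\in\Z^m$. Perform carries in $y$ as above, deleting two copies of $2^{-1}e_l$ when they occur. This ends with a $0/1$ vector, which equals $\one$ by the uniqueness of binary expansions. Since every carry lowers the number of summands, none has taken place, and $y=x$.

So if $\one^\top y=n$ and $|\supp(y)|\le k$, then $A(y-x)$ belongs to $2^{-d}\Z^m\setminus\Z^m$. The error is at least $2^{-d}\ge\frac12\cdot2^{-k/m}$.
\end{proof}

The last construction closes a triangular system of rounding steps by a feedback that no non-zero solution can survive. This idea comes from the 2026 disproof of Erd\H os's conjecture on distinct subset sums, found in the FrontierMath Erd\H os benchmark; see \cite{Gu} for references. We need a version with a cardinality constraint and include a proof. We claim no priority for the construction or for the exponent $1/3$.

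\begin{proof}[Proof of Proposition~\ref{prop:pigeon}]
Let $R\ge2$, $\tau:=R^2$ and $n:=\tau(2R-1)\le2R^3$. Take unknowns $v^t\in\Z^{R-1}$ and $u^t\in\Z^R$ for $t\in[\tau]$, subject to $u^\tau_1=0$. This leaves $n-1$ free integers. Put
\[
\nu:=\one^\top u^\tau,\qquad u^0:=\nu e_1,\qquad v^t_0:=u^{t-1}_1,\qquad v^t_R:=u^{t-1}_R .
\]
Let $z\in\Z^n$ have, for each $t\in[\tau]$, the entries
\begin{equation}\label{eq:heat}
2v^t_j-u^{t-1}_j-u^{t-1}_{j+1}\quad(j\in[R-1]),\qquad2u^t_j-v^t_{j-1}-v^t_j\quad(j\in[R]).
\end{equation}
For fixed $t$ these entries sum to $2\cdot\one^\top(u^t-u^{t-1})$. Hence $\one^\top z=0$. The vectors $z$ thus form a sublattice $\Lambda$ of $\Lambda_0:=\{z\in\Z^n:\one^\top z=0\}$. Let $G:=\Lambda_0/\Lambda$ and $h_i:=e_i-e_1+\Lambda$. For $z\in\Lambda_0$ we have $h(z)=0$ if and only if $z\in\Lambda$.

Suppose that $z\in\Lambda\cap\{0,\pm1\}^n$. After a change of sign, $\nu\ge0$. By \eqref{eq:heat}, each unknown is an integer within $1/2$ of the average of two consecutive entries of the preceding layer, so it lies between these two entries. As $u^0$ is non-increasing, so are all layers. Therefore $\nu=\one^\top u^\tau\le Ru^\tau_1=0$. It follows that $u^0=0$, that all layers vanish, and that $z=0$.

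It remains to compute $|G|$. Identify $\Lambda_0$ with $\Z^{n-1}$ by deleting the entry in \eqref{eq:heat} that belongs to $u^\tau_1$. The map from the free unknowns to $z$ has a matrix $D-\beta\gamma^\top$. Here $D$ is triangular with diagonal entries $2$, the vector $-\beta$ holds the coefficients of $\nu$, and $\gamma^\top$ expresses $\nu=\sum_{j\ge2}u^\tau_j$. The vector $D^{-1}\beta$ is the result of exact averaging from $u^0=e_1$. Exact averaging maps $u^{t-1}$ to $\Pi u^{t-1}$, where $4(I_R-\Pi)$ is the Laplacian of the path on $R$ vertices, and it preserves the sum of the entries. By the matrix determinant lemma,
\[
|G|=2^{n-1}(1-\gamma^\top D^{-1}\beta)=2^{n-1}(\Pi^\tau)_{1,1}.
\]
The symmetric matrix $\Pi$ has the eigenvalues $\cos^2(\pi l/(2R))$ with eigenvectors $(\cos(\pi l(j-\frac12)/R))_{j\in[R]}$ for $0\le l<R$. Since $\cos^2\xi\le e^{-\xi^2}$ on $[0,\pi/2]$, we get
\[
0<(\Pi^\tau)_{1,1}\le\frac1R+\frac2R\sum_{l\ge1}e^{-\pi^2l^2/4}\le\frac2R .
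\]
Hence $|G|\le2^n/R\le2^n(2/n)^{1/3}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAJO} I.~Aliev, G.~Averkov, W.~Jones, and T.~Oertel. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.
\bibitem{ADEOW} I.~Aliev, J.~A. De~Loera, F.~Eisenbrand, T.~Oertel, and R.~Weismantel. The support of integer optimal solutions. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{ADOO} I.~Aliev, J.~A. De~Loera, T.~Oertel, and C.~O'Neill. Sparse solutions of linear Diophantine equations. \emph{SIAM J. Appl. Algebra Geom.} 1, 2017.
\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol. Index coding with side information. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{BK} M.~Brion and S.~Kumar. \emph{Frobenius Splitting Methods in Geometry and Representation Theory}. Birkh\"auser, 2005.
\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.} 34, 2006.
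\bibitem{EiS} D.~Eisenbud and F.-O. Schreyer. Resultants and Chow forms via exterior syzygies. With an appendix by J.~Weyman. \emph{J. Amer. Math. Soc.} 16, 2003.
\bibitem{Gom} R.~E. Gomory. Some polyhedra related to combinatorial problems. \emph{Linear Algebra Appl.} 2, 1969.
\bibitem{GMP} D.~Gribanov, D.~Malyshev, and P.~M. Pardalos. Delta-modular ILP problems of bounded codimension, discrepancy, and convolution. arXiv preprint, 2024.
\bibitem{Gu} Z.~Gu. Gaussian lower bounds for distinct subset sums in higher dimensions. arXiv:2610.26970, 2026.
\bibitem{Hae} W.~Haemers. On some problems of Lov\'asz concerning the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{Hel} I.~Heller. On linear systems with integral valued solutions. \emph{Pacific J. Math.} 7, 1957.
\bibitem{KOW} S.~Kuhlmann, T.~Oertel, and R.~Weismantel. Sparse approximation in lattices and semigroups. arXiv preprint, 2024. Extended abstract in IPCO 2025.
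\bibitem{Oed} L.~Oeding. Border ranks of monomials. arXiv:1608.02530, 2016.
\bibitem{RS} K.~Ranestad and F.-O. Schreyer. On the rank of a symmetric form. \emph{J. Algebra} 346, 2011.
\bibitem{Ste} R.~Steinberg. Prime power representations of finite linear groups II. \emph{Canad. J. Math.} 9, 1957.
\end{thebibliography}

\end{document}
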